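# The delay of source-channel separation in unknown networks with a per-frame fidelity guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a network with an unknown medium delivers each frame of $n$ letters of a finite-alphabet i.i.d. source to within an additive distortion $D$. We show that, with common randomness and as $n\to\infty$, a separation architecture comes arbitrarily close to $D$ with extra delay $(1+\tau)n$. Here $\tau\in(0,1)$ is given explicitly by the rate-distortion function $R$. If $R''(D)>0$, this constant is optimal: extra delay $\theta n$ with $\theta<1+\tau$ costs distortion of order $(1+\tau-\theta)^2$ in the worst case, and uncertainty between two media already forces the loss. If an optimal test channel has distinct rows, the bound also covers layered digital schemes. With noiseless feedback and $o(n)$ latency, the threshold for unlayered schemes is $2\tau$.

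**Keywords:** source-channel separation, delay, compound channels, streaming, rate-distortion

## 1. Introduction

A modular architecture lets each part of a system be designed without knowledge of the others. In communication, the usual modules meet at an interface of bits. Agarwal and Mitter (2010) proved that this interface costs nothing in distortion, even in a network whose medium is unknown. They remark that it may cost delay, and set the matter aside. Applied to a stream, their construction collects $n$ letters and then spends $n$ steps sending them. It adds $2n$ to the delay of a system which may have had almost none.

We ask how much of this $2n$ can be removed, under the following assumptions:

- Sources are mutually independent and i.i.d. on finite alphabets, distortion is additive, and common randomness is available.
- A source emits one letter per step. The given system meets its distortion guarantee in each consecutive frame of $n$ letters, and the users know where frames begin.
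- Delay is measured in multiples of $n$, and $n\to\infty$.

The answer is governed by

$$\tau=\max_{0<\ell\le1}\ \ell\left(1-\frac{R(D/\ell)}{R(D)}\right).\tag{1}$$

*Extra delay $(1+\tau)n$ suffices in every such network. When $R''(D)>0$, no smaller multiple of $n$ does.* Below this threshold, the worst-case loss in distortion is quadratic in the missing delay.

The lower bound uses just two media, each of which, if known, would permit separation with an arbitrarily small multiple of $n$ as delay. *The delay is therefore the price of not knowing the medium.* When an optimal test channel has distinct rows, the bound holds even if the receiver is told the medium and decodes different packets in each. Both conditions hold for binary sources with Hamming distortion.

Section 2 reviews earlier work. Section 3 gives the model, Section 4 the idea, and Section 5 the definitions. Section 6 proves four basic theorems, from which Section 7 derives the main results, including the threshold with feedback. Section 8 gives an example and concludes.

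## 2. Previous work

Agarwal, Sahai and Mitter (2006) showed that a black box which delivers an i.i.d. source to within $D$ carries bits at every rate below $R(D)$. Agarwal and Mitter (2010) extended this to networks by making the coded input imitate the source; see also Agarwal, Mitter and Sahai (2013). Tian, Chen, Diggavi and Shamai (2010) proved separation for independent unicast sources over known networks. These theorems do not constrain delay. We use the imitation idea, and the distortion-threshold decoder of the 2006 paper.

Over a known memoryless channel, the loss due to finite delay vanishes as the delay grows. Kochman, Ordentlich and Polyanskiy (2019) study how fast. In our problem the delay tends to infinity and the loss remains.

Streaming codes for erasure bursts and window-constrained erasures are studied by Martinian and Sundberg (2004), Leong and Ho (2012) and Fong et al. (2018). They take a message stream as given. We treat general distortion measures and also optimize over the source code and its schedule. Nested random codes for gradually arriving messages, as in Theorem 1, are standard; see Cocco, Gündüz and Ibars (2012).

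Our converse uses the fact that the output of a good code looks i.i.d. (Shamai and Verdú, 1997), together with the inequality of Han (1978). That good codes fail abruptly on a worse channel is known; see Peleg, Sanderovich and Shamai (2007). What we add is that, in a stream, the resulting delay and the delay caused by bursts are additive. Theorem 3 is a crude relative of the lemma of Wyner and Ziv (1973). Our feedback scheme combines rateless coding, as in Lomnitz and Feder (2011), with the busy-period argument of Cruz (1991).

## 3. Model of the given system

*Notation:* The source law $P$ is positive on a finite set $\mathcal X$, and reproductions lie in a finite set $\mathcal Y$. The distortion $d$ takes values in $[0,d_{\max}]$, with $\min_y d(x,y)=0$ for every $x$. Let $D_{\max}=\min_y\mathbb E\,d(X,y)$. Fix $0<D<D_{\max}$ and put

$$\rho=R(D)>0,\qquad \beta(\ell)=\ell R(D/\ell).$$

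Logarithms are natural. The *frames* are the time intervals $((k-1)n,kn]$, $k\ge1$.

As in Agarwal and Mitter (2010), users are attached to an unknown causal medium through modems, and the system does not influence the sources. Fix a sender and a receiver, and average over everything else.

*Definition:* A *box* with latency $\nu_n$ takes input $X_t$ at time $t$. At time $t+\nu_n$ it emits $Y_t$, drawn from a law depending on the inputs so far and the earlier outputs. A *family* consists, for each $n$, of a set of boxes with a common latency such that, for i.i.d. $P$ input,

$$\Pr\Big(\sum_{t\in\text{frame}}d(X_t,Y_t)>nD\Big)\to0\tag{2}$$

uniformly over boxes and frames.

*Note:* Every family is itself a two-user network, in which the medium is the box, the modems do nothing, and the sender hears nothing. Our lower bounds thus apply to separation architectures with direct access to the medium.

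Since $\beta(\ell)=0$ for $\ell\le D/D_{\max}$ and $\beta(1)=\rho$, the maximum in (1) is attained at some $\ell^*<1$, and $D/D_{\max}\le\tau\le\ell^*$. By definition,

$$\beta(\ell)\ge(\ell-\tau)\rho,\quad\text{with equality at }\ell^*.\tag{3}$$

The lower bounds use the following conditions.

- **(C1)** $R$ is twice continuously differentiable near $D$, and $R''(D)>0$.
- **(C2)** Some test channel $W$ attaining $R(D)$ has pairwise distinct rows $W(\cdot|x)$.

## 4. Spirit of the answer: high level

This section is informal. The medium has a distortion budget in each frame and may spend it at any point of the frame.

It may spend all of it in the last $\ell n$ steps, which then carry only $\beta(\ell)n$ nats. Meanwhile the source produces $\ell\rho n$ nats. The clean start of the frame is of no use for these, since they did not yet exist. A backlog worth $\tau n$ steps results.

The medium may instead be slightly worse than average for almost the whole frame and clean at the very end. A code with no spare rate can then decode nothing new until the frame is nearly over. This costs $n$ steps.

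These two attacks cannot share a frame. But a code with no spare rate never clears a backlog while the medium is average. The medium can therefore create the backlog in one frame and stall the decoder in a later one, and the delays add.

## 5. Separation architectures, distortion and delay

The true source is $S_1,S_2,\dots$, i.i.d. $P$. The source code uses common randomness $\omega_s$ and the channel code uses $\omega_c$. These are independent of each other, the source and the box, and include any private randomness.

*Definition:* Let $T=\lfloor\theta n\rfloor+\nu_n$. A *separation architecture with extra delay $\theta$* consists of the following for each $n$.

1. Packets $M_j$ on finite alphabets, with release times $a_j$. Finitely many are released by any given time.
2. A source encoder, which computes $M_j$ from $S_1,\dots,S_{a_j}$ and $\omega_s$.
3. A channel encoder, which computes $X_t$ from $\omega_c$ and the packets with $a_j\le t$.
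4. For each box $\mu$, delivery times $b_j(\mu)\in[a_j,\infty]$ and a channel decoder. It estimates $M_j$ from $\omega_c$ and the outputs emitted by time $b_j(\mu)$.
5. For each box $\mu$, a source decoder. It computes $\hat S_t$ from $\omega_s$ and the estimates with $b_j(\mu)\le t+T$.

Delivery must be *reliable*: for each fixed $L$, the probability of an error in some packet with $b_j(\mu)\le Ln+\nu_n$ tends to zero, uniformly over boxes and packet values.

*Definition:* The architecture is *plain* if the delivery times and decoders do not depend on $\mu$. This is separation in the usual sense, with an arbitrary schedule. The general case is called *layered*. It includes successive refinement and multiple descriptions over broadcast codes.

*Definition:* The architecture achieves $D'$ *frame by frame* if, for each fixed frame, $\Pr(\sum_{t\in\text{frame}}d(S_t,\hat S_t)>nD')\to0$ uniformly over boxes. It achieves $D'$ *on average* if

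$$\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \sup_\mu\ \frac1{Ln}\sum_{t\le Ln}\mathbb E\,d(S_t,\hat S_t)\le D'.$$

The first property implies the second. Our constructions have the first, and our lower bounds assume only the second.

*Notation:* For a set $\mathcal P$ of packets, the *size* $\sigma(\mathcal P)$ is the sum of the logarithms of their alphabet sizes. A word is *typical* if its type is within $n^{-1/8}$ of $P$ in every coordinate.

## 6. Basic theorems

We use a standard estimate. Let $\bar X$ be i.i.d. $P$ of length $m=\Theta(n)$. Uniformly in $y\in\mathcal Y^m$ and $\Delta\ge0$,

$$\Pr\Big(\bar X\text{ is typical and }\sum_t d(\bar X_t,y_t)\le m\Delta\Big)\le e^{-mR(\Delta)+o(n)}.\tag{4}$$

Indeed, a joint type with mutual information $I$ has probability at most $e^{-mI}$, and there are polynomially many types. The bound follows because the rate-distortion function is jointly continuous in the source law and $\Delta$ (Csiszár and Körner, 2011, Chapter 7).

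**Theorem 1.** *Number the times of a frame $1,\dots,n$. Fix $\pi\in(0,1]$, numbers $0\le v_1\le\dots\le v_m<f\le1$, and rates $r_i\ge0$ with*

$$\sum_{i'\ge i}r_{i'}<\pi\,\beta(f-v_i)\quad\text{for all }i.$$

*Message $i$ has size at most $r_in$ and reaches the encoder by time $v_in$. Common randomness assigns each time of the frame to the code independently with probability $\pi$. All other times in the stream carry letters that are i.i.d. $P$ given the assignment and the code.*

*Then there is a random code for which the input stream is i.i.d. $P$, and the messages are decoded from the outputs up to $Y_{\lfloor fn\rfloor}$ with vanishing error probability. This holds uniformly over message values and the boxes of any family.*

**Proof.** At an assigned time $t$, send the entry of an i.i.d. $P$ table indexed by $t$ and the values of all messages with $v_in<t$. Given the assignment, the stream is i.i.d. $P$. Hence the assignment is independent of the inputs and outputs.

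Let $\Lambda_i$ be the set of assigned times in $(v_in,fn]$. With probability tending to one, $|\Lambda_i|=\pi(f-v_i)n+o(n)$. The decoder looks for a unique message tuple whose codeword, on each $\Lambda_i$, is typical and has total distortion at most $\pi Dn+n^{2/3}$ from the output. By (2) and Hoeffding's inequality, the true tuple passes with probability tending to one.

Consider a tuple that first differs from the true one in message $i$. Its codeword on $\Lambda_i$ is independent of the output, so by (4) it passes with probability at most $e^{-n\pi\beta(f-v_i)+o(n)}$. There are at most $\exp(n\sum_{i'\ge i}r_{i'})$ such tuples. A union bound completes the proof. ∎

*Notation:* Fix a law $Q$ on $\mathcal Y$. For a set $F$ of times and outputs $Y_F$ with letters in the support of $Q$, write

$$\Gamma(Y_F|U)=\mathbb E\ \mathrm{KL}\big(P_{Y_F|U}\,\|\,Q^{F}\big).$$

This is finite and nonnegative, obeys the chain rule, and satisfies

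$$\Gamma(Y_F|U,U')=\Gamma(Y_F|U)+I(U';Y_F|U).\tag{5}$$

In particular, conditioning increases it.

The next theorem concerns an output that looks like noise. It says that the output still looks like noise given any message which survives a few erasures.

**Theorem 2.** *Let $(U,M,Y_J)$ be random variables, with $M$ finite. Obtain $Y'_J$ by independently replacing each letter of $Y_J$ by a fixed letter with probability $\eta$. Then*

$$\eta\,\Gamma(Y_J|U,M)\le\Gamma(Y_J|U)+H(M|U,Y'_J).$$

**Proof.** Let $\Sigma\subseteq J$ be the random set of times not replaced. By data processing, (5) and the chain rule,

$$\begin{aligned}
I(M;Y'_J|U)&\le\mathbb E_\Sigma\,\Gamma(Y_\Sigma|U,M)\\
&\le\mathbb E_\Sigma\sum_{t\in\Sigma}\Gamma(Y_t|U,M,Y_{J\cap[1,t)})=(1-\eta)\,\Gamma(Y_J|U,M).
\end{aligned}$$

Also by (5),

$$\Gamma(Y_J|U,M)\le\Gamma(Y_J|U)+H(M|U)=\Gamma(Y_J|U)+H(M|U,Y'_J)+I(M;Y'_J|U).$$

Combine the two inequalities. ∎

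**Theorem 3.** *Let $U-X^N-Y^N$ be a Markov chain whose second link is a memoryless channel $W$. Suppose that the rows of $W$ are pairwise at Euclidean distance at least $\zeta>0$. Then*

$$H(X^N|U)\le C\sqrt{N\,I(X^N;Y^N|U)},$$

*where $C$ depends only on $\zeta$ and $|\mathcal X|$.*

**Proof.** For a single input with law $p$, Pinsker's inequality gives

$$I(p,W)\ge\tfrac12\sum_xp(x)\|W_x-pW\|_2^2=\tfrac14\sum_{x,x'}p(x)p(x')\|W_x-W_{x'}\|_2^2\ge\tfrac{\zeta^2}4(1-\max p).$$

By Fano's inequality, $H(p)$ is at most a constant times $\sqrt{1-\max p}$. Thus $H(p)\le C\sqrt{I(p,W)}$. Apply this to the law of $X_t$ given $(U,X^{t-1})$ and sum over $t$. The claim follows from concavity of the square root and $\sum_tI(X_t;Y_t|U,X^{t-1})\le I(X^N;Y^N|U)$. ∎

*Definition:* Packet $j$ is *useful for $t$ in box $\mu$* if $a_j\ge t$ and $b_j(\mu)\le t+T$. Let $D_t^\mu$ be the expected distortion of letter $t$ when the source decoder for $\mu$ is given the true packets. For a finite set $\mathcal P$ of packets, put $i_t(\mathcal P)=I(S_t;M_{\mathcal P}|S^{t-1},\omega_s)$.

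**Theorem 4.**

*(a) We have $\sum_ti_t(\mathcal P)\le\sigma(\mathcal P)$. If $\mathcal P$ contains every packet useful for $t$ in $\mu$, then $R(D_t^\mu)\le i_t(\mathcal P)$.*

*(b) Assume (C1), and let $\Delta_1,\dots,\Delta_N\ge0$ have average at most $D+\delta$, where $\delta>0$. Then $\sum_tR(\Delta_t)\ge N\rho-O(\delta N)$. If also $\sum_tR(\Delta_t)\le N\rho+O(\delta N)$, then*

$$\sum_t|R(\Delta_t)-\rho|=O(\sqrt\delta\,N).$$

**Proof.** (a) The first claim is the chain rule. Packets released before $t$ are functions of $(S^{t-1},\omega_s)$. Hence the reproduction of $S_t$ from the true packets is a function of $(M_{\mathcal P},S^{t-1},\omega_s)$. Since $S_t$ is independent of $(S^{t-1},\omega_s)$, its mutual information with this reproduction is at most $i_t(\mathcal P)$.

(b) Let $\lambda=-R'(D)>0$. There is $c_0>0$ such that

$$R(\Delta)-\rho+\lambda(\Delta-D)\ge c_0\,(R(\Delta)-\rho)^2\quad\text{for all }\Delta\ge0.$$

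Near $D$ this follows from Taylor's formula. Away from $D$, the left side is bounded below by a positive constant, by convexity, and $R$ is bounded. Sum over $t$ and use the Cauchy–Schwarz inequality. ∎

## 7. Application: the delay of separation in networks

### 7.1 Extra delay $1+\tau$ is sufficient

**Theorem 5.** *There is $C=C(P,d,D)$ with the following property. For every family, every $\theta\ge0$ and every*

$$D'>D+C\,\max(1+\tau-\theta,0)^2,$$

*a plain architecture with extra delay $\theta$ achieves $D'$ frame by frame. It depends on the family only through the latency. Its channel input is i.i.d. $P$ for every realization of the source.*

**Proof.** Take a small rational $\varepsilon>0$, and define $r$ and $\pi$ by

$$\varepsilon r=\pi\beta(1-\varepsilon),\qquad(1-\varepsilon)r=(1-\pi)\rho.$$

Thus $1/r=\varepsilon/\beta(1-\varepsilon)+(1-\varepsilon)/\rho$. As $\beta(1-\varepsilon)=\rho-O(\varepsilon)$, we have $r=\rho-O(\varepsilon^2)$. We first show that $D'$ is achieved whenever

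$$R(D')<r\quad\text{and}\quad\theta>1+(1-\varepsilon)\tau.\tag{6}$$

Choose $r'\in(R(D'),r)$ and a large integer $q$ with $\varepsilon q$ an integer. Cut the source at the times $\lfloor in/q\rfloor$. Compress each segment into a packet of size at most $r'n/q$, released when the segment ends. By the rate-distortion theorem, this can be done so that each segment is reproduced to within $D'$ with probability tending to one.

Let $u$ be a multiple of $1/q$ with

$$\tau+\varepsilon(1-\tau)+1/q\le u\le\tau+\varepsilon(1-\tau)+2/q.$$

Then $\varepsilon\le u<1$ for large $q$. Measure time from the start of a frame. That frame carries the $q$ packets describing the source times $(-un,(1-u)n]$, with dummy packets before the stream begins. It uses two codes from Theorem 1 on complementary sets of times.

The first code has share $\pi$ and deadline $f=1-\varepsilon$. It carries the oldest $\varepsilon q$ packets, all released by time $0$. Its rate condition is $\varepsilon r'<\pi\beta(1-\varepsilon)$, which holds.

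The second code has share $1-\pi$ and deadline $f=1$, and carries the other packets. For those released by time $0$, the rate condition follows from $(1-\varepsilon)r'<(1-\pi)\rho$. A packet released at time $(1-\ell)n>0$ has, together with its successors, rate $(\ell-u+1/q)r'$. By (3),

$$0<\ell-u+1/q\le(1-\varepsilon)(\ell-\tau)\le(1-\varepsilon)\beta(\ell)/\rho.$$

That rate is therefore less than $(1-\varepsilon)r\beta(\ell)/\rho=(1-\pi)\beta(\ell)$, as required.

In either code, a source letter waits at most $(1+u-\varepsilon)n+\nu_n+O(1)$ steps. Since $1+u-\varepsilon\le1+(1-\varepsilon)\tau+2/q$, condition (6) is sufficient.

By convexity, $R(D+x)\le\rho-\rho x/(D_{\max}-D)$ for $0\le x\le D_{\max}-D$. So $R(D')<r$ once $D'-D$ exceeds a constant times $\varepsilon^2$. Let $g=1+\tau-\theta$. If $g\le0$, take $\varepsilon$ arbitrarily small. If $g$ is small and positive, take $\varepsilon\in(g/\tau,2g/\tau)$. For the remaining $g$, enlarge $C$ so that $D'>D_{\max}$, send i.i.d. letters, and reproduce the source by a constant. ∎

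### 7.2 Extra delay $1+\tau$ is necessary

**Theorem 6.** *Assume (C1). There is $c=c(P,d,D)>0$ with the following property. For each $\theta\in[0,1+\tau)$ there is a family, with two boxes for each $n$ and latency $O(\sqrt n)$, over which every plain architecture with extra delay $\theta$ that achieves $D'$ on average has*

$$D'\ge D+c\,(1+\tau-\theta)^2.$$

*If (C2) also holds, the same is true of layered architectures.*

**Proof.** Put $g=1+\tau-\theta\in(0,2)$, $\varepsilon=g/2$ and $\eta=\varepsilon D/d_{\max}$.

*The two boxes.* Cut each frame into $\lfloor\sqrt n\rfloor$ *cells* of nearly equal length, and let $\nu_n$ be the largest cell length. Both boxes start with the same *gate*. It passes the input of a cell if that input is typical, and otherwise substitutes a fixed typical word.

Let $W$ and $V$ be optimal test channels at $D$ and $D/\ell^*$, with $W$ as in (C2) when that is assumed. Let $Z$ be a deterministic channel of zero distortion. Put

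$$\tilde W=(1-n^{-1/4})W+n^{-1/4}Z,\qquad\tilde V=(1-n^{-1/4})V+n^{-1/4}Z.$$

After the gate, box $\mathsf A$ applies $\tilde W$ independently to every letter. Box $\mathsf B$ also acts independently on the letters, but follows a pattern with a period of four frames. In period $k$ it acts as follows, with all intervals rounded to unions of cells.

| Times | Channel |
|---|---|
| $F_k$: the last $\ell^*n$ times of the first frame | $\tilde V$ |
| $G_k$: the second and third frames | $\tilde W$ |
| $J_k$: the first $(1-\varepsilon)n$ times of the fourth frame | $\tilde W$, then replacement by a fixed letter with probability $\eta$ |
| all other times | $Z$ |

With i.i.d. input, the gate changes nothing in a given frame with probability tending to one. Without the gate, the mean distortion per letter in a fourth frame of $\mathsf B$ is at most

$$(1-\varepsilon)(D+\eta d_{\max})+o(1)=(1-\varepsilon^2)D+o(1).$$

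In every other frame of either box, it is at most $(1-n^{-1/4})D+O(n^{-1/2})$. Hoeffding's inequality gives (2).

Take $Q=P\tilde W$ in the definition of $\Gamma$. For a typical word $x$ filling a cell of length $m$,

$$\begin{aligned}
\mathrm{KL}\big(\tilde W^m(\cdot|x)\,\|\,Q^m\big)&\le m\,(\rho+o(1)),\\
\mathrm{KL}\big(\tilde V^m(\cdot|x)\,\|\,(P\tilde V)^m\big)&\le m\,(R(D/\ell^*)+o(1)).
\end{aligned}\tag{7}$$

This holds because each per-letter divergence is at most $\log(1/\min P)$, and their $P$-averages are $I(P,\tilde W)$ and $I(P,\tilde V)$.

*Set-up.* Taking $c\le1/4$, we may assume $D'<D+1$. Fix $\delta$ with $\max(D'-D,0)<\delta\le1$. Choose an integer $K\ge1/\delta$ so large that, with $N=4Kn$ and $n$ large,

$$\frac1N\sum_{t\le N}D_t^\mu\le D+\delta,\qquad\mu=\mathsf A,\mathsf B.$$

This is possible because, by reliability, using the true packets changes the expected distortion by $o(1)$. Put $N'=N+2n$. For large $n$ we have $T<2n$. Since $n\le\delta N$ and $K$ is fixed, $o(n)$ terms can be absorbed in $O(\delta N)$, even after summing over the $K$ periods. The implied constants below depend only on $P,d,D$.

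Let $\mathcal S$ be the set of packets useful in $\mathsf A$ for some $t\le N$. Let $\mathcal E$ be the set of packets outside $\mathcal S$ that are useful in $\mathsf B$ for some $t\le N$. For a plain architecture, $\mathcal E$ is empty. By Theorem 4,

$$\sigma(\mathcal S)\ge\sum_{t\le N}R(D_t^{\mathsf A})\ge N\rho-O(\delta N).\tag{8}$$

Sizes are fixed numbers, and reliability holds for all packet values. In Steps 1–4 we may therefore bound sizes by feeding the channel encoder with independent uniform packets. Let $M$ denote all packets released by time $N'$, and let $X$ now denote the output of the gate. Let $Y$ and $Y'$ be the outputs of $\mathsf A$ and $\mathsf B$. Couple them letter by letter, so that $Y'=Y$ on $G_k$ and $Y'$ is obtained from $Y$ by the replacements on $J_k$. We use two facts.

- **(F1)** Packets delivered in a box by time $t\le N'$ have conditional entropy $o(n)$ given $\omega_c$ and the first $t$ outputs of that box. This is Fano's inequality, which also shows that their total size is $O(N')$.
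- **(F2)** Let $t$ be the end of a cell. Given $\omega_c$ and the packets released by $t$, the outputs $Y'_1,\dots,Y'_t$ are independent of the collection of all packets and all later outputs of both boxes. This holds because $X^t$ is then determined.

*Step 1: the code has almost no spare rate.* Let $\Omega$ consist of $\omega_c$ and the packets of $M$ outside $\mathcal S$. By (7),

$$\Gamma(Y^{N'}|M,\omega_c)\le N\rho+O(\delta N).$$

By (5), the left side has the two expansions

$$\Gamma(Y^{N'}|\Omega)+I(M_{\mathcal S};Y^{N'}|\Omega)$$

and

$$\Gamma(Y^{N'}|\omega_c)+I(M_{\mathcal S};Y^{N'}|\omega_c)+I(X^{N'};Y^{N'}|M_{\mathcal S},\omega_c).$$

In each, the second term is at least $\sigma(\mathcal S)-o(n)$ by (F1). Together with (8), this gives

$$\sigma(\mathcal S)\le N\rho+O(\delta N),\qquad\Gamma(Y^{N'}|\Omega)=O(\delta N),\qquad I(X^{N'};Y^{N'}|M_{\mathcal S},\omega_c)=O(\delta N).\tag{9}$$

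*Step 2: extra layers are small.* We claim that

$$\sigma(\mathcal E)=O(\sqrt\delta\,N).\tag{10}$$

This is trivial in the plain case. In the layered case, (F1) gives

$$\sigma(\mathcal E)-o(n)\le I(M_{\mathcal E};Y'^{\,N'}|M_{\mathcal S},\omega_c)\le H(X^{N'}|M_{\mathcal S},\omega_c).$$

Under (C2), the rows of $\tilde W$ stay a fixed distance apart for large $n$. Theorem 3 and (9) then give (10).

*Step 3: packets due by the end of $J_k$ leave almost no trace in $J_k$.* For $1\le k\le K$, let

$$\mathcal N_k=\{j\in\mathcal S:\ a_j\ge\min F_k,\ b_j(\mathsf B)\le\max J_k\},\qquad\mathcal O_k=\{j\in\mathcal S:\ a_j\le\max F_k\}.$$

Put $U_k=(\Omega,M_{\mathcal O_k},Y_{G_k})$ and $\Gamma_k=\Gamma(Y_{J_k}|U_k,M_{\mathcal N_k})$.

By (F1) in box $\mathsf B$, and (F2) at $t=\max F_k$,

$$H(M_{\mathcal N_k}|U_k,Y'_{J_k})=o(n).$$

Every packet of $\mathcal S$ has $b_j(\mathsf A)\le a_j+T<a_j+2n$. So in box $\mathsf A$, the packets of $\mathcal O_k$ are delivered by time $t_k=\max G_k$. By (5) and (F1),

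$$\Gamma(Y_{J_k}|U_k)\le\Gamma(Y_{J_k}|\Omega,M_{\mathcal O_k},Y^{t_k})\le\Gamma(Y_{J_k}|\Omega,Y^{t_k})+o(n).$$

By the chain rule, the terms $\Gamma(Y_{J_k}|\Omega,Y^{t_k})$ sum to at most $\Gamma(Y^{N'}|\Omega)$. Theorem 2 and (9) now yield

$$\sum_k\Gamma_k=O(\delta N/\eta)=O(\delta N/g).\tag{11}$$

*Step 4: these packets must fit into $F_k\cup G_k$.* Let $\Omega_k$ consist of $\Omega$ and the packets of $\mathcal S$ released before $F_k$. It is independent of $M_{\mathcal N_k}$ and is a function of $U_k$. By (F1), and (F2) at $t=\min F_k-1$,

$$\sigma(\mathcal N_k)\le I(M_{\mathcal N_k};Y'_{F_k},Y_{G_k},Y'_{J_k}|\Omega_k)+o(n).$$

Expand the right side by the chain rule. By (7), the interval $F_k$ contributes at most $n\beta(\ell^*)+o(n)$, and $G_k$ at most $2n\rho+o(n)$. The interval $J_k$ contributes at most

$$I(M_{\mathcal N_k};Y_{J_k}|\Omega_k,Y'_{F_k},Y_{G_k})\le\Gamma(Y_{J_k}|U_k,M_{\mathcal N_k},Y'_{F_k})=\Gamma_k,$$

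by data processing, (5) and (F2). With (11), we obtain

$$\sum_k\sigma(\mathcal N_k)\le Kn\big(\beta(\ell^*)+2\rho\big)+O(\delta N/g).\tag{12}$$

*Step 5: the source code needs rate $\rho$ at almost all times.* Return to the actual source. By (8), (9) and Theorem 4(b),

$$\sum_{t\le N}|R(D_t^{\mathsf A})-\rho|=O(\sqrt\delta\,N).$$

For $t\le N$, the number $i_t=i_t(\mathcal S\cup\mathcal E)$ is at least both $R(D_t^{\mathsf A})$ and $R(D_t^{\mathsf B})$. Hence

$$\begin{aligned}
\sum_{t\le N}|R(D_t^{\mathsf A})-R(D_t^{\mathsf B})|&\le\sum_{t\le N}\big(2i_t-R(D_t^{\mathsf A})-R(D_t^{\mathsf B})\big)\\
&\le2\sigma(\mathcal S\cup\mathcal E)-2N\rho+O(\delta N).
\end{aligned}$$

By (9) and (10), this is $O(\sqrt\delta\,N)$. Therefore

$$\sum_{t\le N}|R(D_t^{\mathsf B})-\rho|=O(\sqrt\delta\,N).\tag{13}$$

*Step 6: comparison.* The source intervals $I_k=[\min F_k,\ \max J_k-T]$ are disjoint, and each has length $(\ell^*+3-\varepsilon-\theta)n+o(n)$. A packet useful in $\mathsf B$ for a time in $I_k$ lies in $\mathcal N_k\cup\mathcal E$. Apply Theorem 4(a) to $\mathcal P=\mathcal E\cup\bigcup_k\mathcal N_k$, and use (10), (12) and (13):

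$$Kn(\ell^*+3-\varepsilon-\theta)\rho\le Kn\big(\beta(\ell^*)+2\rho\big)+O\big((\sqrt\delta+\delta/g)N\big).$$

Divide by $Kn\rho$ and use $\ell^*-\beta(\ell^*)/\rho=\tau$. This gives

$$g/2=1+\tau-\theta-\varepsilon\le O(\sqrt\delta+\delta/g).$$

So $x=\sqrt\delta/g$ satisfies $1/2\le O(x+x^2)$, and $\delta\ge cg^2$. Letting $\delta$ decrease to $\max(D'-D,0)$ completes the proof. ∎

*Note:* If either box is known, every $D'>D$ is achieved with every $\theta>0$. Cut time into segments of length $n/q$, and send each source segment during the next one with an i.i.d. code. Use a rate just below the mutual information of the channel then in force, which is at least $R$ evaluated at that channel's distortion. Ignoring the few segments in which the channel changes adds $O(1/q)$ to the distortion.

### 7.3 Feedback

Suppose now that $X_t$ may also depend on all outputs emitted before time $t$.

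**Theorem 7.** *With this feedback, the following hold.*

*(a) For $\theta>2\tau$, $D'>D$ and every family with latency $o(n)$, a plain architecture with extra delay $\theta$ and i.i.d. $P$ channel input achieves $D'$ frame by frame.*

*(b) Assume (C1). For $0\le\theta<2\tau$ there is a two-box family with latency $O(\sqrt n)$ over which every plain architecture with extra delay $\theta$ that achieves $D'$ on average has $D'\ge D+c\,(2\tau-\theta)^2$, where $c=c(P,d,D)>0$.*

**Proof.** (a) Choose $r\in(R(D'),\rho)$ and a large $q$. Form packets of size at most $rn/q$ as in Theorem 5. Cut time into *slots* at the points $\lfloor in/q^2\rfloor$. Serve the packets in order, starting each as soon as possible. While packet $j$ is in service, send the entry $(t,j,M_j)$ of an i.i.d. $P$ table. When idle, send fresh letters. Each input has law $P$ given the past, so (2) applies.

In a slot of length $m$, a candidate value scores $mR(\bar d)$, where $\bar d$ is the average distortion between its codeword and the output. If its codeword in that slot is not typical, it scores $-\infty$. The receiver chooses the first candidate whose total score since the start of service reaches $rn/q+n/q^2$. Service ends one slot later, by which time the sender knows of the decision.

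Fix any finite number of frames. Until the decision on a packet, the outputs examined agree with those of a run in which its service never ends. In that run, the wrong codewords are independent of the outputs. The vector of slot scores takes polynomially many values, so by (4) a given wrong candidate reaches the threshold with probability at most $e^{-rn/q-n/q^2+o(n)}$. Thus, with probability tending to one, no decision is wrong, every transmitted slot is typical, and every frame meets its guarantee. Assume these events.

The transmitted word scores between $0$ and $(n/q^2+1)\log|\mathcal X|$ in each slot. For large $q$, the slots occupied by one packet therefore have total score at most $\rho n/q$.

Suppose that a packet released at time $a$ is undecided from the outputs up to a slot endpoint $z>a$. Let $s\le a$ be the start of its busy period. All slots of $(s,z]$ are occupied by packets released in $[s,a]$, so their total score is at most $(a-s+n/q)\rho+O(1)$.

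On the other hand, convexity shows that a piece of a frame of length $\ell n$ scores at least $n\beta(\ell)$. The interval $(s,z]$ consists of whole frames and at most two such pieces. By (3), it scores at least $(z-s-2\tau n)\rho$. Hence $z-a\le(2\tau+1/q)n+O(1)$. The delivery time $a+\lceil(2\tau+2/q)n\rceil+\nu_n$ is therefore met, and the extra delay is at most $(2\tau+3/q)n+O(1)$.

(b) Keep box $\mathsf A$. Let box $\mathsf C$ have the same gate and a period of four frames. It applies $\tilde V$ on the interval $F'_k$ formed by the last $\ell^*n$ times of the first frame and the first $\ell^*n$ times of the second, rounded to cells. Elsewhere it applies $Z$. As before, (2) holds.

Choose $\delta,K,N$ as in Theorem 6. Since the architecture is plain, neither $D_t$ nor the set of useful packets depends on the box.

Consider uniform packets that are both released and delivered within an interval of cells. They are independent of the outputs before that interval. Within a cell, the encoder sees only outputs of earlier cells. So Fano's inequality and the chain rule bound their total size by the sum of the bounds (7) over these cells, plus $o(n)$.

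In box $\mathsf A$, this and Theorem 4(a) give $\sum_{t\le N}R(D_t)\le N\rho+O(\delta N)$. Hence $\sum_{t\le N}|R(D_t)-\rho|=O(\sqrt\delta\,N)$. In box $\mathsf C$, the packets useful for times in $[\min F'_k,\max F'_k-T]$ have total size at most $2n\beta(\ell^*)+o(n)$. By Theorem 4(a),

$$Kn(2\ell^*-\theta)\rho\le2Kn\beta(\ell^*)+O(\sqrt\delta\,N).$$

Thus $2\tau-\theta\le O(\sqrt\delta)$, and we conclude as in Theorem 6. ∎

*Note:* Since $2\tau<1+\tau$, no argument that remains valid under feedback, such as a cut-set bound, can prove Theorem 6.

### 7.4 The network statement

**Theorem 8.** *Consider a network with an unknown medium, mutually independent sources and common randomness. Let $\mathcal A$ be a set of user pairs. Suppose that each pair $p\in\mathcal A$ has a source, a distortion measure and a level $D_p$ as in Section 3, and that the given system meets (2) for it. Let $\tau_p$ be the corresponding value of (1).*

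*All pairs in $\mathcal A$ can simultaneously change to plain separation architectures, with any distortions $D'_p>D_p$ and with extra delay at most $(1+\tau_p)n$. The joint law of the signals in the medium and of the sources and reproductions of all other pairs is unchanged. For every source, distortion measure and level satisfying (C1), the statement is false with any smaller constant in place of $1+\tau_p$.*

**Proof.** Place the architecture of Theorem 5 on top of the given modems of each pair in $\mathcal A$, with independent randomness for different pairs. As in Agarwal and Mitter (2010), the joint law of the inputs to the given modems is unchanged. So is the law of everything they and the medium produce. In particular, each pair faces the same family of boxes as before, and Theorem 5 applies to it. The last assertion follows from the two-user networks of Theorem 6. ∎

## 8. Discussion and conclusion

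Consider fair bits with Hamming distortion, and let $h$ be the binary entropy function. Conditions (C1) and (C2) hold for every $0<D<1/2$. Substituting $\Delta=D/\ell$ in (1) leads to maximizing $(h(\Delta)-h(D))/\Delta$. The maximum is at $\Delta=1-e^{-h(D)}$, which gives

$$\tau=\frac{D}{\log2-h(D)}\,\log\frac1{e^{h(D)}-1}.$$

At $D=0.11$, we get $\tau\approx0.28$. The original construction adds delay $2n$, the best possible is about $1.28n$, and the best possible for plain architectures with feedback is about $0.56n$. In this example (7) holds for every input word, so the gate can be removed. The two media of Theorem 6 are then memoryless binary channels, one of them time-varying, over which uncoded transmission achieves $D$ with no delay.

In general, $\tau\to1$ as $D\to D_{\max}$, since $\tau\ge D/D_{\max}$. Also $\tau\to0$ as $D\to0$, by continuity of $R$ at zero. So, under (C1), the construction of Agarwal and Mitter has nearly optimal delay at low rates. At low distortion nearly half of its delay can be removed, but more than a full frame always remains.

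The constants $c$ and $C$ in Theorems 6 and 5 do not match, so the exact distortion below the threshold remains open. We have also not treated unknown frame boundaries, or layered architectures with feedback.
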